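# Event-Triggered Compensation of Non-Affine Faults Through a Fast Filter: Sharp Event Counts for Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Event-triggered controllers for strict-feedback systems often evaluate a non-affine fault at a filtered copy of the input, and their analysis then identifies the copy with the input. This article determines how many events that identification costs. The setting is a finite horizon, bounded inputs, small thresholds and a strongly monotone algebraic loop. Suppose that the fault slope exceeds one at a time when the ideal input is moving. With the usual relative threshold β, every filter whose error is small compared with β then needs at least order β⁻² events, instead of β⁻¹. This order is attained when the ideal input is positive. For fixed upper and lower thresholds, and under a nondegeneracy condition, the least asymptotic count among such filters is given exactly by Euclid's algorithm applied to the two thresholds. A first-order filter attains it. A rational threshold ratio has a finite slope margin, an irrational ratio tolerates every slope, and the golden ratio is the unique minimax choice, with constant 2+√5. For sufficiently steep faults, a fast second-order Butterworth filter instead keeps triggering at its own bandwidth once an event has occurred.

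**Keywords** Event-triggered control · fault-tolerant control · algebraic loop · lower bounds · strict-feedback systems

## 1 Introduction

A fault that depends on the control input creates an algebraic loop, because the compensating input appears on both sides of its own definition. Calise et al. [2] handle such a loop by a contraction assumption, and Hovakimyan et al. [3] solve a monotone loop with fast auxiliary dynamics. Backstepping designs commonly replace the input on the right-hand side by the output of a Butterworth low-pass filter. This device was used by Zou et al. [4] and applied to non-affine faults by Sun et al. [5].

Event-triggered control saves communication by holding the input until the command has moved by a threshold. Wang, Wang and Wang [1] combine a second-order filter with optimized backstepping and with the relative threshold of Xing et al. [6]. Their stability proof accounts for the trigger error but drops the filter error. Zeno behavior is excluded by bounding the derivative of the command. The recent designs [7, 8] also combine low-pass filters with triggers, and exclude Zeno behavior in the same way. Such bounds do not show whether the communication saving survives when the filter is accurate enough for its error to be dropped.

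The closest quantitative results concern send-on-delta sampling. Without a feedback loop, the number of events is roughly the variation of the signal divided by the threshold [9]. With feedback, limit cycles can occur [10]. In particular, a symmetric send-on-delta loop around a linear process can oscillate at a constant set-point when its gain is too large [11]. That known mechanism underlies the symmetric case of Theorem 1(i) below. Three questions remain: 1) How many events does an accurate filter force during tracking? 2) Can a better filter reduce this number? 3) Which thresholds are best?

This article answers these questions on a finite horizon, for bounded inputs, small thresholds and a strongly monotone loop. A filter is called accurate if its integrated error is small compared with the threshold. The contributions are as follows.

1) The trigger of [1] undergoes a transition at fault slope one. If the slope exceeds one while the ideal input is moving, every accurate filter, linear or not, needs at least order β⁻² events. For positive ideal inputs this order is attained, and order β⁻¹ suffices below slope one. The lower bound also covers exact compensation of the non-monotone fault simulated in [1].

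2) For fixed thresholds, the slope margin is determined exactly. Below the margin, and under a nondegeneracy condition, the least asymptotic event count over all accurate filters is computed. A first-order filter attains it.

3) The cost of raising and then lowering the input grows at least quadratically with the slope. The golden threshold ratio uniquely minimizes the worst-case constant. For steep faults, a second-order filter cannot realize this benefit.

The arithmetic tools are classical. They are the lattice description of the return times of a circle rotation [12] and the extremal behavior of the golden ratio in Euclid's algorithm. To my knowledge, the resulting event-count laws are new.

## 2 Preliminaries

### 2.1 Problem Formulation

The plant of [1] is

$$
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(\bar x_i),\qquad i=1,\dots,n-1,\\
\dot x_n&=u+f_n(\bar x_n)+\sigma(t)\lambda(x,u),\qquad y=x_1 .
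\end{aligned}\tag{1}
$$

Here $\bar x_i=(x_1,\dots,x_i)$ and $\sigma(t)=1-e^{-\alpha t}$. Time $t\in[0,T]$ is measured from the onset of the fault. Given a nominal tracking law $v(t,x)$ and a filtered input $u_f$, exact compensation uses the command

$$
U=v(t,x)-\sigma(t)\lambda(x,u_f).\tag{2}
$$

To include adaptive laws, we work with the more general loop

$$
\dot\xi=G(t,\xi,u,u_f),\qquad U=\Psi(t,\xi,u_f),\tag{3}
$$

where $\xi$ collects $x$ and any network weights. For given design constants and smooth basis functions, the controller of [1] has this form.

*Assumption 1:* The functions $G$ and $\Psi$ are $C^2$. For bounded $\xi$, uniformly in $t,u,u_f$, the derivatives $\partial_uG$, $\partial_{u_f}G$ and $\partial_{u_f}\Psi$ are bounded, and $1-\partial_{u_f}\Psi$ is bounded below by a positive constant (strong monotonicity). Thus $\mu=\Psi(t,\xi,\mu)$ has a unique solution $\mu(t,\xi)$, which is $C^2$. The ideal loop $\dot\xi=G(t,\xi,\mu,\mu)$ has a solution $\xi^*$ on $[0,T]$ from the given initial state.

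Define the ideal input and the loop gain by

$$
u^*(t)=\mu(t,\xi^*(t)),\qquad \kappa(t)=1-\partial_{u_f}\Psi(t,\xi^*(t),u^*(t)).
$$

For (2) we have $\kappa-1=\sigma\,\partial_u\lambda$, so we call $\kappa-1$ the *fault slope*.

The loop starts at rest, with $u(0)=u_f(0)=u^*(0)$. The input is held while

$$
-b\,\varphi(u)<U-u<a\,\varphi(u).\tag{4}
$$

When either bound is reached, an event resets $u$ to $U$. Here $a,b>0$, and $\varphi$ is positive and locally Lipschitz. Put $\delta=a+b$. The ratio $a/b$ and the function $\varphi$ stay fixed as $\delta\to0$.

Fixed thresholds correspond to $\varphi\equiv1$. The threshold $\beta|u|+\theta$ of [1] corresponds to $a=b=\beta$ and $\varphi(u)=|u|+\vartheta$, where $\vartheta=\theta/\beta$.

*Definition 1:* Fix $\bar u>\max|u^*|$. A *run* is a solution of (3)–(4) on $[0,T]$ with continuous $u_f$, finitely many events and $|u|\le\bar u$. Its number of events is $N$, and $N(I)$ is the number in a time interval $I$. Its *filter error* is

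$$E=\int_0^T|u-u_f|\,dt .$$

No restriction is placed on how $u_f$ is generated. A *linear filter with lag* $\varepsilon$ is a causal linear time-invariant filter, started in steady state, whose step response $\varsigma$ is continuous and satisfies $\varsigma(0)=0$ and $\int_0^\infty|1-\varsigma|\,dt=\varepsilon$. A Butterworth filter of any order qualifies, with lag inversely proportional to its bandwidth. Superposing the responses to the jumps of $u$ gives

$$
E\le C\varepsilon\delta N.\tag{5}
$$

The *first-order filter* is $\varepsilon\dot u_f=u-u_f$.

Throughout, $c$ and $C$ are positive constants that may depend on the fixed data, but not on $\delta$, the filter or the run. We write $s^\pm=\max(\pm s,0)$.

*Objective:* Determine the least possible $N$ when $E$ is small compared with $\delta$, that is, when the filter error is negligible beside the trigger error.

*Remark 1:* For $\varphi\equiv1$, a held input can rest only in a window of width about $\delta/\kappa$ around the solution of the algebraic loop. However, it moves in steps $+a$ and $-b$. Once the window is narrower than a step, following it requires bursts of events whose steps almost cancel.

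### 2.2 Euclid's Algorithm and Two-Step Walks

*Definition 2:* Given $A,B,h>0$, start from $(q_+,d_+)=(1,A)$ and $(q_-,d_-)=(1,B)$. While $\max(d_+,d_-)>h$ and $d_+\ne d_-$, replace the pair that has the larger $d$ by

$$(q_++q_-,\ |d_+-d_-|).$$

If the algorithm ends with $d_+=d_->h$, the data are *resonant* and we set $\gamma_\pm=\infty$. Otherwise we set $\gamma_\pm=q_\pm/d_\pm$.

This is the subtractive form of Euclid's algorithm, so it terminates. Each subtraction replaces one of the vectors $P_+=(q_+,d_+)$ and $P_-=(q_-,-d_-)$ by their sum. They therefore remain a basis of the lattice generated by $(1,A)$ and $(1,-B)$. In the nonresonant case,

$$
d_\pm\le h,\qquad q_+d_-+q_-d_+=A+B,\qquad \gamma_++\gamma_-=\frac{A+B}{d_+d_-}.\tag{6}
$$

Both $\gamma_+$ and $\gamma_-$ are nonincreasing in $h$.

A *walk* is a finite sequence with steps $+A$ or $-B$. The next two lemmas assume nonresonant data.

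*Lemma 1:* A walk with $q$ steps and displacement $\Delta\in[-h,h]$ satisfies $q\ge\gamma_+\Delta^++\gamma_-\Delta^-$.

*Proof:* Write $(q,\Delta)=iP_++jP_-$ with integers $i,j$. If the algorithm made no subtraction, then $i$ and $j$ count the upward and downward steps. Otherwise $d_++d_->h$, and $ij<0$ would give $|\Delta|>h$. Since $q\ge0$, in both cases $i,j\ge0$. Hence $\Delta^+\le id_+$ and $\Delta^-\le jd_-$, and the claim follows from $q=iq_++jq_-$. ∎

*Lemma 2:* Let $z_0,\dots,z_M$ be a walk whose first step is upward, and let $m_0\le\dots\le m_{M-1}$. Suppose that the step from $z_j$ is upward only if $z_j<m_j$, and downward only if $z_j>m_j+h$. Then

$$M\le q_++\gamma_+(m_{M-1}-z_0).$$

*Proof:* Induction gives $z_j<m_j+A$ for $j<M$. Put $L_i=z_0+id_+$. Modulo $A+B$, we have $z_j\equiv z_0+jA$ and $d_+\equiv q_+A$. Hence $z_{iq_+}\equiv L_i$.

We claim that $z_{iq_+}\ge L_i$ and $m_{iq_+}>L_i$ whenever $iq_+<M$. This holds for $i=0$. Assume it for $i$, and let $j=(i+1)q_+<M$.

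If all steps between the indices $iq_+$ and $j$ are upward, then $z_j\ge L_i+A\ge L_{i+1}$. Otherwise the last downward step lands above $L_i+h-B\ge L_{i+1}-B$, and the congruence again gives $z_j\ge L_{i+1}$.

If $z_j=L_{i+1}$, then $z_j\le L_i+h<m_j+h$. The next step must be upward, so $m_j>L_{i+1}$. If $z_j>L_{i+1}$, then $z_j\ge L_{i+1}+A+B$, so $m_j>z_j-A>L_{i+1}$. This proves the claim.

Taking $i=\lfloor(M-1)/q_+\rfloor$ gives $id_+<m_{M-1}-z_0$ and $M\le(i+1)q_+$. ∎

## 3 Main Results

We first reduce the closed loop to the walks of Section 2.2, and then count its events.

### 3.1 Closed-Loop Estimates

Let $\ell(u)=\int_0^u ds/\varphi(s)$. Along a run, write $\mu=\mu(t,\xi(t))$ and

$$z=\ell(u),\qquad \nu=\ell(\mu),\qquad z^*=\ell(u^*).$$

Consider a run with small $\delta$ and $E=O(\delta)$. As long as $|\xi-\xi^*|\le1$, the mean value theorem gives

$$
\Psi(t,\xi,u)-u=U-u+O(|u-u_f|)=\tilde\kappa\,(\mu-u),\tag{7}
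$$

where $\tilde\kappa$ is a value of $1-\partial_{u_f}\Psi$ at a point between $u$ and $\mu$. Therefore $|u-\mu|+|u_f-\mu|\le C(\delta+|u-u_f|)$, and

$$\dot\xi=G(t,\xi,\mu,\mu)+O(\delta+|u-u_f|).$$

By Gronwall's inequality, $|\xi-\xi^*|$ never reaches one, and

$$
|\xi-\xi^*|+|\nu-z^*|\le C\delta,\qquad |\dot\nu-\dot z^*|\le C(\delta+|u-u_f|).\tag{8}
$$

At any time when $|u-u_f|=O(\delta)$, we also have $u-\mu=O(\delta)$ and $\tilde\kappa=\kappa(t)+O(\delta)$. At such times,

$$
\nu-z=\frac{\Psi(t,\xi,u)-u}{\kappa(t)\varphi(u)}+O(\delta^2).\tag{9}
$$

The next lemma shows that an accurate filter forces the input to travel in small net increments.

*Lemma 3:* Let $I\subset[0,T]$ be a compact interval, $0<\kappa_0<\min_I\kappa$ and $\omega>0$. There is $c>0$ with the following property. Every run with $\delta\le c$ and $E\le c\delta$ admits non-overlapping subintervals of $I$ on which the increments $\Delta_i$ of $z$ satisfy

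$$
|\Delta_i|\le\frac{\delta}{\kappa_0},\qquad \Big|\sum_i\Delta_i-\int_I\dot z^*\,dt\Big|\le\omega .
$$

*Proof:* *Step 1:* Let $0<\rho\le1/4$ and $\underline\kappa=\min_I\kappa$. Call a time *quiet* if $|u-u_f|\le\rho\delta$. By (4), (7) and (9), at quiet times in $I$ the number $\nu-z$ lies within $C(\rho\delta+\delta^2)$ of the interval $[-b/\underline\kappa,\ a/\underline\kappa]$.

*Step 2:* Cut $I$ into blocks of length $R\delta$, where $R\ge1$, and a shorter remainder. Call a block *good* if the integral of $|u-u_f|$ over it is at most $\rho^2\delta^2$. The non-quiet times of a good block have measure at most $\rho\delta$. We can therefore choose finitely many quiet times that divide the block into gaps of length at most $4\rho\delta$.

By (8) and Step 1, the increment of $z$ between consecutive chosen times has modulus at most

$$\delta/\underline\kappa+C(\rho\delta+\delta^2).$$

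Fix $\rho$ so that this is at most $\delta/\kappa_0$ for small $\delta$. The increments in one good block add up to the integral of $\dot z^*$ over the block, with error $O(\delta)$ uniformly in $R$.

*Step 3:* There are at most $T/(R\delta)$ good blocks and at most $E/(\rho^2\delta^2)$ other blocks. The total error is thus at most

$$
\frac CR+CR\Big(\delta+\frac{E}{\rho^2\delta}\Big).
$$

Choose $R$ large and then $c$ small. ∎

*Lemma 4:* For small $\delta$ and $\varepsilon\le\delta$, the first-order filter generates a run with $|u-u_f|+|u-u^*|+|\xi-\xi^*|\le C\delta$ and $N\le C/\varepsilon$. Moreover, with $e=C(\varepsilon+\delta^2)$,

$$
\begin{aligned}
\nu-z&\ge a/\kappa(t)-e&&\text{just before each upward event},\\
z-\nu&\ge b/\kappa(t)-e&&\text{just before each downward event}.
\end{aligned}\tag{10}
$$

*Proof:* Work up to the first time at which $|\xi-\xi^*|$ or $|u_f-u^*|$ reaches one. Until then $U$ is bounded, and so is $u$, which is a past value of $U$. Hence $\dot\xi$ and $\dot\mu$ are bounded. Also,

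$$
\varepsilon\frac{d}{dt}(u_f-\mu)=(u-U)-\hat\kappa\,(u_f-\mu)-\varepsilon\dot\mu,
$$

where $\hat\kappa$ is a value of $1-\partial_{u_f}\Psi$ and so has a positive lower bound. Since $u_f(0)=\mu(0)$, we obtain $|u_f-\mu|\le C\delta$, and then $|u-u_f|\le C\delta$. The derivation of (8) now applies, so neither stopping level is reached.

Next, $|\dot U|\le C\delta/\varepsilon$, while $U$ moves by at least $c\delta$ between events. Events are therefore at least $c\varepsilon$ apart. This proves the first assertion.

Between events, Taylor's formula gives

$$
\varepsilon\dot U=\partial_{u_f}\Psi\cdot(u-u_f)+O(\varepsilon)=\Psi(t,\xi,u)-U+O(\varepsilon+\delta^2).
$$

Just before an upward event, $\dot U\ge0$ and $U-u=a\varphi(u)$. Hence $\Psi(t,\xi,u)-u\ge a\varphi(u)-O(\varepsilon+\delta^2)$, and (9) gives the first line of (10). The second line is symmetric. ∎

*Lemma 5:* Let $\eta>0$, and let $\delta$ and $\varepsilon/\delta$ be sufficiently small. Suppose that the values of $z$ in the run of Lemma 4 form a walk with steps $+A,-B$. For an interval $I$, put

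$$V_\pm=\int_I(\dot z^*)^\pm dt,\qquad h=\frac{\delta}{\max_I\kappa+\eta}.$$

If $(A,B,h)$ is nonresonant, then

$$
N(I)\le\gamma_+V_++\gamma_-V_-+C_\eta(\gamma_++\gamma_-)\big(\delta+\min(V_+,V_-)\big).
$$

*Proof:* Let $\bar\kappa=\max_I\kappa$ and $p=\nu-a/\bar\kappa+2e$. By (10), there is $\rho>0$, depending on $\eta$ but not on $I$, such that an upward event requires $z<p$ and a downward event requires $z>p+h+\rho\delta$.

By (8), the positive and negative variations of $p$ on $I$ are $V_\pm+O(\delta)$. Cut $I$ into at most $C_\eta(1+V_-/\delta)$ pieces, on each of which the negative variation is at most $\rho\delta$. On one piece, let $m$ be the running maximum of $p$. Then $p\le m\le p+\rho\delta$ and $|z-m|\le C\delta$. An upward event requires $z<m$, and a downward event requires $z>m+h$.

At most $1+C\delta/B$ downward events precede the first upward event of the piece. Lemma 2 bounds the remaining events by $q_++\gamma_+(D+C\delta)$, where $D$ is the increase of $m$ on the piece. Now $1\le q_\pm\le\gamma_\pm h$, $h\le C\delta$ and $1/B\le\gamma_-$. Summing over the pieces gives

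$$N(I)\le\gamma_+V_++C_\eta(\gamma_++\gamma_-)(\delta+V_-).$$

Reflection gives the same bound with the subscripts exchanged. Use the first bound if $V_-\le V_+$, and the second otherwise. ∎

### 3.2 Event-Count Analysis

For fixed thresholds, apply Definition 2 to $(A,B,h)=(a,b,\delta/\kappa)$ and put

$$\Gamma_\pm(\kappa)=\delta\,\gamma_\pm .$$

These are nondecreasing step functions of $\kappa$ that depend only on $a/b$. Let $r$ be the denominator of $a/(a+b)$ in lowest terms, with $r=\infty$ for an irrational ratio. For a rational ratio, the greatest common divisor of $a$ and $b$ is $\delta/r$. Hence $\Gamma_\pm(\kappa)$ is finite exactly when $\kappa\le r$.

**Theorem 1:** Let Assumption 1 hold, and let $\varphi\equiv1$.

(i) Suppose that $\kappa>r$ and $\dot u^*\ne0$ at some time. Then every run with small $\delta$ has $E\ge c\delta$. For a linear filter it therefore has $N\ge c/\varepsilon$.

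(ii) If $\max\kappa<r$, the first-order filter has $N\le C/\delta$ whenever $\delta$ and $\varepsilon/\delta$ are small.

(iii) Suppose that $\max\kappa<r$ and that $\Gamma_\pm$ are continuous at $\kappa(t)$ for almost every $t$. Then every sequence of runs with $\delta\to0$ and $E/\delta\to0$ satisfies

$$
\liminf\ \delta N\ \ge\ \int_0^T\Big[\Gamma_+(\kappa)(\dot u^*)^++\Gamma_-(\kappa)(\dot u^*)^-\Big]dt.\tag{11}
$$

The same bound holds for runs of linear filters with $\delta\to0$ and $\varepsilon/\delta\to0$. For the first-order filter in this limit, $E/\delta\to0$ and $\delta N$ converges to the right-hand side.

*Proof:* Here $z=u$ is a walk with steps $+a,-b$.

*Step 1:* For (i), choose $I$ and $\kappa_0$ with $r<\kappa_0<\min_I\kappa$ and $\int_I\dot z^*dt\ne0$. All increments of $z$ are multiples of $\delta/r$, so the increments in Lemma 3 must vanish. For small $\omega$ this contradicts the conclusion of that lemma. Hence $E>c\delta$, and (5) bounds $N$ from below. Part (ii) is Lemma 5 with $I=[0,T]$ and small $\eta$.

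*Step 2:* For (iii), define

$$
J(s)=\int_0^T\Big[\Gamma_+(\kappa+s)(\dot z^*)^++\Gamma_-(\kappa+s)(\dot z^*)^-\Big]dt .
$$

By bounded convergence, $J$ is continuous at zero. Fix a small $\eta>0$, and partition $[0,T]$ into intervals $I$ on which $\kappa$ oscillates by at most $\eta$. Put $W=\sum_I\min(V_+,V_-)$. Only intervals containing a zero of $\dot z^*$ contribute to $W$. Since $\dot z^*$ is uniformly continuous, $W$ tends to zero with the mesh.

On each $I$, apply Lemma 3 with $\kappa_0=\min_I\kappa-\eta$, and apply Lemma 1 to each increment. Letting $\omega\to0$ and using $(\int_I\dot z^*dt)^\pm=V_\pm-\min(V_+,V_-)$, we get

$$\liminf\delta N\ge J(-2\eta)-CW .$$

For the first-order filter, Lemma 5 gives

$$\limsup\delta N\le J(2\eta)+C_\eta W .$$

Let the mesh tend to zero, and then let $\eta\to0$.

*Step 3:* Consider linear filters with $\varepsilon/\delta\to0$. Along any subsequence on which $\delta N$ is bounded, (5) gives $E/\delta\to0$. Thus (11) holds for them as well. For the first-order filter, $\delta N$ is bounded by (ii), so both bounds of Step 2 apply. ∎

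The slope margin is therefore exactly $r-1$. Below it, the filter can be made arbitrarily fast with a bounded event count. Above it, the count grows at least in proportion to the bandwidth. Equal thresholds have margin one, the same as the contraction condition.

By (11), raising and then lowering the ideal input by one unit at constant $\kappa$ costs $(\Gamma_++\Gamma_-)/\delta$ events. We next optimize this cost over the threshold ratio.

**Theorem 2:** For every ratio $a/b$ and every $\kappa>0$, we have $\Gamma_+(\kappa)+\Gamma_-(\kappa)\ge\kappa^2$. Furthermore,

$$
\sup_{\kappa\ge1}\frac{\Gamma_+(\kappa)+\Gamma_-(\kappa)}{\kappa^2}\ \ge\ 2+\sqrt5 ,
$$

with equality if and only if $a/b$ or $b/a$ equals $g=(1+\sqrt5)/2$.

*Proof:* Normalize $\delta=1$, so that $h=1/\kappa$. By (6), the quotient is $h^2/(d_+d_-)\ge1$ in the nonresonant case. It is infinite in the resonant case, so rational ratios give an infinite supremum.

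For an irrational ratio, run the algorithm without stopping. A pair $(d_+,d_-)$ of this sequence is the output for $h<1$ exactly when $\max(d_+,d_-)\le h<d_++d_-$. The value $h=1$ gives the first pair. The supremum is therefore the supremum over the sequence of

$$\frac{(d_++d_-)^2}{d_+d_-}=2+s+\frac1s,\qquad s=\frac{\max(d_+,d_-)}{\min(d_+,d_-)}.$$

This expression increases with $s$ and equals $2+\sqrt5$ at $s=g$. If the first ratio is $g$, every ratio is $g$, since $1/(g-1)=g$. If it exceeds $g$, the supremum is larger. If it is some $s\in(1,g)$, the next ratio is $1/(s-1)>g$. ∎

We now turn to symmetric thresholds, which include the trigger of [1].

**Theorem 3:** Let Assumption 1 hold, and let $a=b=\beta$ be small.

(i) Suppose that $\kappa>2$ and $\dot u^*\ne0$ at some time. For any $\varphi$, every run with $E\le c\beta$ has $N\ge c\beta^{-2}$. Every run of a linear filter has

$$N\ge c\min(\beta^{-2},\varepsilon^{-1}).$$

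(ii) Let $\varphi(u)=|u|+\vartheta$ and $u^*>0$ on $[0,T]$. For small $\varepsilon/\beta$, the first-order filter has $N\le C\min(\beta^{-2},\varepsilon^{-1})$. If $\max\kappa<2$, it has $N\le C/\beta$.

(iii) Under the hypotheses of (ii) on $\varphi$ and $u^*$, suppose that $\kappa\ne2$ almost everywhere. As $\beta\to0$ and $\varepsilon/\beta^2\to0$, the first-order filter satisfies

$$
\beta^2N\ \longrightarrow\ \int_{\{\kappa>2\}}\frac{(\kappa-2)(\dot u^*)^++2(\dot u^*)^-}{u^*+\vartheta}\,dt .
$$

No sequence of runs with $u\ge0$, $\beta\to0$ and $E/\beta\to0$ has a smaller lower limit.

*Proof:* *Step 1:* Choose $I$ and $\kappa_0$ with $2<\kappa_0<\min_I\kappa$ and $\int_I\dot z^*dt\ne0$. Lemma 3 gives increments with $|\Delta_i|\le2\beta/\kappa_0<\beta$ and $\sum_i|\Delta_i|\ge c$.

Since $\varphi$ is Lipschitz on $[-\bar u,\bar u]$, each event changes $z$ by $\pm\beta+O(\beta^2)$. If the $i$th increment uses $n_i$ events, then

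$$
Cn_i\beta^2\ \ge\ \operatorname{dist}(\Delta_i,\beta\mathbb Z)\ \ge\ \min(1,\kappa_0/2-1)\,|\Delta_i| .
$$

Summation gives $N\ge c\beta^{-2}$. If a linear filter instead has $E>c\beta$, then (5) gives $N\ge c/\varepsilon$. This proves (i).

*Step 2:* In (ii) and (iii), the first-order run has $u>0$ by Lemma 4. For $u\ge0$ we have $z=\ln(1+u/\vartheta)$. Thus $z$ is exactly a walk, with

$$A=\ln(1+\beta),\qquad B=-\ln(1-\beta),\qquad B-A\sim\beta^2 .$$

Fix a number $\kappa$ and take $h=2\beta/\kappa$, with $\beta$ small. If $\kappa<2$, the algorithm makes no subtraction, and $\gamma_\pm=O(1/\beta)$.

If $\kappa\ge2$, the first subtraction gives $(q_-,d_-)=(2,B-A)$. Any further subtractions reduce $d_+$ by $B-A$, and the algorithm stops at $d_+=h+O(\beta^2)$. By (6),

$$\beta^2\gamma_-\to2,\qquad\beta^2(\gamma_++\gamma_-)\to\kappa .$$

Lemmas 4 and 5 now give (ii).

*Step 3:* The limit of $\beta^2(\gamma_+,\gamma_-)$ is $(0,0)$ for $\kappa<2$ and $(\kappa-2,2)$ for $\kappa\ge2$. Both components are nondecreasing, and continuous except possibly at $2$. Step 2 of the proof of Theorem 1 therefore applies, with these limits in place of $\Gamma_\pm$ and $\beta^2N$ in place of $\delta N$. Here $\dot z^*=\dot u^*/(u^*+\vartheta)$. The first-order run meets the hypothesis of the lower bound, because $E/\beta\le C\varepsilon N\le C\varepsilon/\beta^2\to0$. ∎

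*Remark 2:* A slower filter with $\varepsilon=\beta$ has $N=O(1/\beta)$ and state error $O(\beta)$, by Lemma 4. Under the hypothesis of Theorem 3(i), its filter error is then comparable to the trigger error. What is impossible with symmetric thresholds is to have both a negligible filter error and the usual event count.

For exact compensation, the obstructions in Theorems 1(i) and 3(i) need no global monotonicity.

*Corollary 1:* Consider (1)–(2) with smooth data, and with $\partial_u\lambda$ bounded for bounded $x$. Let the fault-free solution $x^*$ under $u=v$ exist on $[0,T]$. Suppose that at some time $t_0\in(0,T)$ the equation $u=\Psi(t_0,x^*(t_0),u)$ has exactly one root, that this root lies in $(-\bar u,\bar u)$, and that $\kappa(t_0)>0$ there. Let $u^*$ be its local continuation. Then Theorems 1(i) and 3(i), with their hypotheses imposed at $t_0$, hold without Assumption 1.

*Proof:* The last equation of (1) reads $\dot x_n=f_n+v+(u-\Psi(t,x,u))$. The first equality in (7) does not use monotonicity. With Gronwall's inequality it gives $|x-x^*|\le C\delta$ and $|\dot x-\dot x^*|\le C(\delta+|u-u_f|)$.

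Near $(t_0,x^*(t_0))$, the implicit function theorem defines $\mu$. Uniqueness of the root and compactness give $|u-\mu|\le C|\Psi(t,x,u)-u|$ there, for all $|u|\le\bar u$. Hence (8), (9) and Lemma 3 hold on a short interval around $t_0$. This is all that the two proofs use. ∎

### 3.3 The Second-Order Filter

The filter of [1] has the form

$$
\tau^2\ddot u_f+\zeta\tau\dot u_f+u_f=u,\qquad \zeta>0,\tag{12}
$$

where $\zeta=\sqrt2$ is the Butterworth value. The next result does not require small thresholds, and it covers the golden ratio.

**Theorem 4:** Use (12) with the threshold $\beta|u|+\theta$, where $0\le\beta<1$ and $\theta>0$, or with fixed thresholds $a,b\in[\theta,2\theta]$. Put $\psi(t,w)=\Psi(t,\xi(t),w)$. Suppose that

$$|\partial_t\psi|\le L,\qquad k\le-\partial_w\psi\le2k$$

for $t$ in an interval $I$ and $w$ in the range of $u_f$ on $I$. There is $k_0$, depending only on $\zeta$, such that the following holds when $k\ge k_0$ and $L\tau\le\theta/2$. Every event at distance at least $\tau$ from both ends of $I$ is followed by another within time $\tau$.

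*Proof:* Measure time in units of $\tau$ and place the event at zero. By symmetry, assume that it raises the input by $S\ge\theta$, to the value $u_+$. The new thresholds are at most $2S$. Suppose that no event occurs in $(0,1]$.

*Step 1:* On $[0,1]$ we have $|u_f(s)-u_f(0)|\le3S/k$, and $Y=u_f-u_+$ solves $\ddot Y+\zeta\dot Y+Y=0$. The only constant solution is zero, so $\max_{[0,1]}|Y-Y(0)|$ is a norm on the two-dimensional solution space. Extending $Y$ as a solution to $[-1,1]$, we get $|\dot Y|\le C_1S/k$, with $C_1$ depending only on $\zeta$.

*Step 2:* Let $\chi$ solve $\ddot\chi+\zeta\dot\chi+\chi=1$ with $\chi(0)=\dot\chi(0)=0$. Choose $s_0\in(0,1]$ such that $\chi(-s)\ge s^2/4$ on $[0,s_0]$. Back to the previous update, and for $s\le s_0$,

$$
u_f(-s)-u_f(0)=Y(-s)-Y(0)-S\chi(-s)\le S\Big(\frac{C_1s}{k}-\frac{s^2}{4}\Big)\le\frac{C_1^2S}{k^2}.\tag{13}
$$

Thus $U(-s)-U(0)\ge-2C_1^2S/k-S/2>-S$ for large $k$. At the previous update, $U$ equaled $U(0)-S$. That update must therefore precede $-s_0$.

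*Step 3:* For large $k$, (13) gives $u_f(-s_0)-u_f(0)\le-Ss_0^2/8$. Hence

$$U(-s_0)-U(0)\ge kSs_0^2/8-S/2>0 .$$

The upper threshold was then already exceeded at time $-s_0$, a contradiction. ∎

If the closed-loop signals are bounded independently of $\tau$, so is $L$. Under the slope condition, a single event then starts an oscillation that triggers at least once per filter time constant.

## 4 Examples

The values below are computed from the formulas above, not from simulation. Both examples use exact compensation (2), $\alpha=20$, $T>\pi$, and a nominal solution that starts on the reference $y_r=\sin t$.

*Example 1:* Take the plant and fault of [1]:

$$f_1=x_1\sin x_1,\qquad f_2=x_2\cos x_1,\qquad \lambda=4(x_1x_2+\sin u)+2 .$$

Then $x_1^*=\sin t$ and $x_2^*=\cos t-x_1^*\sin x_1^*$. The algebraic loop is

$$
u+4\sigma\sin u=Q(t),\qquad Q=\dot x_2^*-x_2^*\cos x_1^*-\sigma(4x_1^*x_2^*+2).
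$$

Since $Q(3\pi/4)\approx2.32$ and $Q(\pi)\approx-1$, the function $Q$ crosses $[-1/2,1/2]$. The left-hand side increases on $[-\pi/2,\pi/2]$ and has modulus greater than $0.58$ outside that interval. During the crossing, the root is therefore unique and nonconstant, with $|u^*|<0.11$ and $\kappa>4.9$. By Corollary 1, the trigger of [1] needs at least $c\min(\beta^{-2},\varepsilon^{-1})$ events for small $\beta$, whichever linear filter is used.

*Example 2:* Let $n=2$, $f_1=f_2=0$ and $\lambda=4\tanh u$. Assumption 1 holds, and $4.8<\kappa<5$ for $t\ge1$. On this range of $\kappa$, Definition 2 gives the following values.

| $a:b$ | $r$ | $(q_+,q_-)$ | $\Gamma_++\Gamma_-$ |
|---|---|---|---|
| $1:1$ | $2$ | resonant | $\infty$ |
| $2:1$ | $3$ | resonant | $\infty$ |
| $4:3$ | $7$ | $(2,5)$ | $49$ |
| $g:1$ | $\infty$ | $(5,3)$ | $g^9\approx76.0$ |

For the golden ratio, an upward burst visits the levels

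$$0,\quad 0.618,\quad 0.236,\quad -0.146,\quad 0.472,\quad 0.090,$$

in units of $\delta$. Its fifth step is the first to return to the window $[0,1/\kappa]$. The ratio $4:3$ is cheaper for this fault, but it becomes resonant when the slope exceeds six. The golden ratio never does.

## 5 Conclusion

This article has determined, for small thresholds and strongly monotone loops, the communication cost of making the filter error negligible in event-triggered fault compensation. With the trigger of [1], the cost rises from order β⁻¹ to at least order β⁻² when the fault slope passes one, and no choice of filter avoids the increase. With fixed thresholds, Euclid's algorithm gives the exact slope margin and, in the nondegenerate case, the least asymptotic event count. A first-order filter attains that count, and the golden ratio minimizes its worst-case normalized round-trip cost. Matching upper bounds remain open for non-monotone faults, and for relative thresholds when the ideal input changes sign.
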